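\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\RR}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\by}{\mathbf y}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Recycling the Chain's Own Simulations: Ergodicity and Sharp Error Rates for Approximated ABC-MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a likelihood can be explored only through simulation, it is tempting to reuse old simulations. The approximated ABC-MCMC sampler of Levi and Craiu does so by nearest-neighbour regression. Its validation requires a compact parameter space, a continuous positive likelihood, independent proposals and a history generated separately from the chain. We prove ergodicity without these four requirements, for regular proposal densities that dominate a multiple of the prior. Any nondecreasing number of neighbours $K_t=o(t)$ is allowed. This condition cannot be weakened, and it includes bounded $K_t$, for which the regression is inconsistent. Under smoothness conditions on a compact domain we also obtain the convergence rate, the leading bias and a central limit theorem. In dimension $d\ge2$ the original choice $K_t=\sqrt t$ has error of exact order $M^{-1/d}$ after $M$ iterations, while bounded $K_t$ achieves $M^{-\min(1/2,2/d)}$.
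\end{abstract}

\section{Introduction}
\label{sec:intro}

Given data $\by_0$ and a prior density $p$ on $\Theta\subset\RR^d$, a Bayesian analysis needs expectations under the posterior, which is proportional to $p(\theta)p(\by_0|\theta)$. Markov chain Monte Carlo (MCMC) supplies them when the likelihood can be evaluated. When the model can only be simulated, one turns to Approximate Bayesian Computation (ABC) \citep{marjoram} or Bayesian Synthetic Likelihood (BSL) \citep{wood,price}, and the number of simulations becomes the main cost.

\citet{levi} proposed to store every simulation and to estimate the likelihood by averaging over the $K$ stored parameter values closest to the point of interest. Their main result (Theorem 7.5; we use the numbering of the 2019 preprint) bounds the total variation and mean squared errors of this approximated ABC-MCMC (AABC) sampler. It assumes that $\Theta$ is compact, that the ABC likelihood is continuous, and that $K$ is the square root of the number of stored simulations. The proof also uses positivity of the likelihood. Proposals must be independent of the current state, and the stored values must come from a second stream of draws. The version that stores the chain's own proposals is left open in their Remark 1. No rate in terms of the number of simulations is given. Finally, the bounds concern a Markov chain whose kernel is averaged over the history, whereas the sampler keeps reusing a single history. The later review by \citet{craiu} runs the method with random walk proposals and refers to the same theory.

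Several related questions have been answered. \citet{conrad} prove ergodicity for MCMC with local approximations built from noise-free evaluations, and \citet{davis} obtain rates in that setting. \citet{sherlock} use a nearest-neighbour surrogate and correct it by delayed acceptance. \citet{bhatta} show that nearest-neighbour classification with noisy labels can fail under adaptive sampling, and is consistent when the sampling is suitably smoothed. \citet{atchade} and \citet{fort} prove central limit theorems for interacting samplers in which learning the kernel adds a term to the variance. To our knowledge, none of the existing results covers an uncorrected chain whose target is learned from noisy simulations at its own proposals.

In this paper we analyse the process that the algorithm actually generates, with either source of stored values. Theorem~\ref{thm:erg} proves convergence to the ABC posterior for possibly unbounded $\Theta$, any measurable likelihood, state-dependent proposals and any nondecreasing $K_t=o(t)$. For bounded $K_t$ the estimated kernel need not approach the exact one, so this is not a perturbation result. Theorem~\ref{thm:rate} gives a rate, and Theorem~\ref{thm:clt} shows that, for smooth problems with $K_t\to\infty$,
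\[
\frac1M\sum_{t=1}^Mf(\theta_t)-\pi f=\frac{\Xi_M}{\sqrt M}+\frac{b(f)}M\sum_{t=1}^M\Big(\frac{K_t}t\Big)^{2/d}+\text{smaller terms},
\qquad \Xi_M\Rightarrow\calN(0,\sigma^2+2\tau^2).
\]
Here $\pi$ is the ABC posterior, $\sigma^2$ is the asymptotic variance of the chain that knows the likelihood, and $b$ and $\tau^2$ are explicit.

The main obstacle is feedback: the noise in past simulations influences where later ones are made. We handle it with the soft local times of \citet{popov}, which represent the history as the part of a fixed Poisson process lying below a random surface. Estimates that are uniform over the possible surfaces then hold whatever the chain does.

Section~\ref{sec:abc} fixes the ABC setting, and Sections~\ref{sec:aabc} and~\ref{sec:absl} describe the samplers. Results and proofs are in Section~\ref{sec:theory}, and the last section lists what remains open.

\section{Approximate Bayesian Computation}
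\label{sec:abc}

Let $\Theta$ be a Borel set with $p>0$ almost everywhere on it. A simulation at $\theta$ returns a \emph{label} $Y\in[0,1]$. In standard ABC, $Y$ is the indicator that the summary $S(\by)$ of a pseudo-data set falls within a given tolerance of $S(\by_0)$. Write $E_\theta$ for expectation over a fresh label simulated at $\theta$, and put
\[
h(\theta)=E_\theta Y,\qquad Z=\int_\Theta ph,\qquad \pi=ph/Z.
\]
We assume $Z>0$. Integrals are over $\Theta$ unless stated otherwise.

Let $q(\cdot|\theta)$ be a proposal density on $\RR^d$; proposals outside $\Theta$ are rejected. Given likelihood values $v$ at the current state $\theta$ and $v'$ at the proposal $\zeta$, the acceptance probability is
\[
\alpha(\theta,v;\zeta,v')=\min\Big\{1,\frac{p(\zeta)q(\theta|\zeta)v'}{p(\theta)q(\zeta|\theta)v}\Big\},
\]
with $\alpha=1$ if the denominator vanishes. Taking $v=h(\theta)$ and $v'=h(\zeta)$ gives the \emph{exact kernel} $P$, which cannot be implemented. ABC-MCMC uses instead the single labels simulated at $\theta$ and $\zeta$.

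\section{Approximated ABC-MCMC with One or Two Streams}
\label{sec:aabc}

A \emph{history} $\A$ is a collection of pairs (location, label). Given $z$, let $d_1\le d_2\le\cdots$ be the distances from $z$ to these locations, with ties broken by order of storage, and let $Y_{(1)},Y_{(2)},\dots$ be the corresponding labels. Define
\[
\hat h(z;\A,K)=\frac{\sum_{j\le K}W_jY_{(j)}}{\sum_{j\le K}W_j},
\]
and set $\hat h=1$ when this is undefined. As in \citet{levi}, the weights are either
\begin{itemize}
\item[(U)] uniform, $W_j=1$; or
\item[(L)] linear, $W_j=1-d_j/d_K$, in which case $K\ge2$.
\end{itemize}
Algorithm~\ref{alg} contains both versions of the sampler.

\begin{algorithm}
\caption{AABC-MCMC}
\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta_0\in\Theta$, a finite (possibly empty) history $\A_0$ and positive integers $K_t$.
\For{$t=1,\dots,M$}
\State Draw $\zeta_t\sim q(\cdot|\theta_{t-1})$.
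\State \emph{One stream:} put $\tilde\zeta_t=\zeta_t$. \emph{Two streams:} draw $\tilde\zeta_t\sim q(\cdot|\theta_{t-1})$ independently.
\State If $\tilde\zeta_t\in\Theta$, simulate $Y_t$ at $\tilde\zeta_t$ and put $\A_t=\A_{t-1}\cup\{(\tilde\zeta_t,Y_t)\}$. Otherwise $\A_t=\A_{t-1}$ and $Y_t=0$.
\State Put $\hat h_t=\hat h(\cdot;\A_t,K_t)$ and draw $U_t\sim\mathcal U(0,1)$.
\State If $\zeta_t\in\Theta$ and $U_t\le\alpha(\theta_{t-1},\hat h_t(\theta_{t-1});\zeta_t,\hat h_t(\zeta_t))$, put $\theta_t=\zeta_t$. Otherwise $\theta_t=\theta_{t-1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

{\it Remark 1:} Two streams with $q(\cdot|\theta)=q(\cdot)$ and $K_t\approx\sqrt t$ give the sampler analysed by Levi and Craiu. One stream gives the version they left open, which for $K_t=1$ is ABC-MCMC. Tuning the proposal and tolerance during a finite burn-in is covered by conditioning on the burn-in.

\section{Approximated BSL (ABSL)}
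\label{sec:absl}

In BSL the likelihood is the Gaussian density $\calN(S(\by_0);\mu_\theta,\Sigma_\theta)$, where $\mu_\theta$ and $\Sigma_\theta$ are the mean and covariance of $S(\by)$ given $\theta$. Suppose that a constant $\bar h$ bounds this density, and let $h$ be the density divided by $\bar h$. The label now consists of the averages of $S$ and $SS^T$ over a fixed number of pseudo-data sets. Nearest-neighbour averages of these labels give estimates $\hat\mu_z$ and $\hat\Sigma_z$. We run Algorithm~\ref{alg} with
\[
\hat h(z;\A,K)=\min\{1,\calN(S(\by_0);\hat\mu_z,\hat\Sigma_z)/\bar h\},
\]
again equal to $1$ when undefined. With two streams and independent proposals, this differs from the ABSL sampler of \citet{levi} only by the truncation at $\bar h$.

\section{Theoretical Justifications}
\label{sec:theory}

Let $\F_t$ contain everything generated up to iteration $t$. Write $\hat\pi_Mf=M^{-1}\sum_{t=1}^Mf(\theta_t)$, and let $\omega_d$ be the volume of the unit ball. The estimate that a proposal $z$ with label $y$ would receive from the history $\A_t$ is
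\[
F_{t,K}(z,y)=\begin{cases}\hat h(z;\A_t\cup\{(z,y)\},K)&\text{with one stream},\\ \hat h(z;\A_t,K)&\text{with two streams}.\end{cases}
\]
We abbreviate $F_t=F_{t,K_t}$.

For any measurable $F:\Theta\times[0,1]\to[0,1]$, put $\bar F(z)=E_zF(z,Y)$ and $Z_F=\int p\bar F$. Let $P_F$ be the pseudo-marginal kernel \citep{ar} on $\Theta\times[0,1]$ that, from $(\theta,v)$, draws $\zeta\sim q(\cdot|\theta)$ and a label $Y$ at $\zeta$, and accepts $(\zeta,F(\zeta,Y))$ with probability $\alpha$. If $Z_F>0$, it is reversible with respect to
\[
\nu_F(d\zeta,dv')=Z_F^{-1}p(\zeta)\,v'\,{\Pr}_\zeta\{F(\zeta,Y)\in dv'\}\,d\zeta,
\]
whose first marginal is $p\bar F/Z_F$.

Ergodicity needs three assumptions.
\begin{itemize}
\item[\bf(C1)] There are $\beta>0$ and $\bar q<\infty$ with $\beta p(\zeta)\le q(\zeta|\theta)\le\bar q$ for all $\theta,\zeta\in\Theta$.
\item[\bf(C2)] For almost every $z\in\Theta$, $\sup_\theta|q(z'|\theta)-q(z|\theta)|\to0$ as $z'\to z$ in $\Theta$.
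\item[\bf(C3)] $K_t$ is nondecreasing and $K_t/t\to0$.
\end{itemize}
These follow from assumptions (B1)--(B5) of Levi and Craiu, and they place no condition on $h$. For a bounded prior, (C1) and (C2) hold for a Gaussian random walk on bounded $\Theta$. If the prior is also continuous almost everywhere, they hold on any $\Theta$ for a mixture of a Gaussian random walk with the prior.

The first lemma shows that the estimated likelihood becomes correct after integration, even when it does not converge pointwise.

\begin{lemma}
\label{lem:weak}
Assume {\bf(C1)}--{\bf(C3)}. Fix $i\ge0$, write $F=F_{t,K_{t+i}}$ and let $t\to\infty$.
\begin{itemize}
\item[(a)] For almost every $z\in\Theta$, the distance from $z$ to its $K_{t+i}$th nearest location in $\A_t$ tends to $0$ in probability. If $K_t\to\infty$, so does $E_z|F(z,Y)-h(z)|$.
\item[(b)] $\sup_{|f|\le1}E\,|\int fp(\bar F-h)|\to0$.
\end{itemize}
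\end{lemma}

\begin{theorem}[Ergodicity of AABC]
\label{thm:erg}
Assume {\bf(C1)}--{\bf(C3)}. With one or two streams and with weights (U) or (L),
\[
\|\mathrm{Law}(\theta_t)-\pi\|_{TV}\to0\qquad\text{and}\qquad\sup_{|f|\le1}E(\hat\pi_Mf-\pi f)^2\to0.
\]
If $K_t\to\infty$, then for each $m$ the law of $(\theta_t,\dots,\theta_{t+m})$ converges in total variation to that of $m+1$ consecutive states of the stationary exact chain.
\end{theorem}

\begin{corollary}[Ergodicity of ABSL]
\label{cor:absl}
Assume {\bf(C1)}--{\bf(C3)} and $K_t\to\infty$. If each $\Sigma_\theta$ is nonsingular and $E(\|S\|^4|\theta)$ is bounded on bounded sets, the conclusions of Theorem~\ref{thm:erg} hold for the sampler of Section~\ref{sec:absl}.
\end{corollary}

{\it Remark 2:} Every nondecreasing sequence with $K_t/t\not\to0$ fails on some problem. Suppose that $K_n\ge2\kappa n$ for infinitely many $n$, where $0<\kappa\le1$. Take $\Theta=[0,1]$, $p=q=1$, weights (U), and noise-free labels with $h=\frac12+\frac12\one_{[0,\eta]}$, $\eta=\kappa/10$. For such $n$ and $n\le t\le2n$, with probability tending to one at most $2\eta t$ stored locations lie in $[0,\eta]$. Then either $\frac12\le\hat h_t\le\frac35$ or $\hat h_t\equiv1$, so $\alpha\ge\frac56$. Hence $\Pr(\theta_t\le\eta)\le\eta+\frac16\Pr(\theta_{t-1}\le\eta)+o(1)$, and $\Pr(\theta_{2n}\le\eta)\le\frac65\eta+o(1)$. But $\pi[0,\eta]=2\eta/(1+\eta)>\frac65\eta$.

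\medskip
For rates we need more regularity.
\begin{itemize}
\item[\bf(D1)] $\Theta$ is compact and convex, $p$ is bounded, and the weights are (U).
\item[\bf(D2)] On $\Theta\times\Theta$, $q$ is bounded away from $0$ and is $5d$ times continuously differentiable in $\zeta$, with $q$ and these derivatives uniformly bounded.
\item[\bf(D3)] $h\ge h_0>0$, and $h$ has H\"older smoothness $s\in(0,2]$. For $s>1$ this means that $\nabla h$ is $(s-1)$-H\"older.
\item[\bf(D4)] $h\in C^2(\Theta)$, and $p(z)\|\nabla h(z)\|\to0$ as $\dist(z,\partial\Theta)\to0$.
\end{itemize}
Assumptions (D1) and (D2) imply (C1) and (C2), and they allow Gaussian independent or random walk proposals. Assumption (D4) is used only to identify the leading bias; under it we take $s=2$. From now on $C$ and $c$ are positive constants that may depend on the model, $q$, $\A_0$ and the sequence $(K_t)$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Define
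\[
\rho_t=(K_t/t)^{1/d},\qquad\bar\rho_M(s)=\frac1M\sum_{t=1}^M\rho_t^s,\qquad g(z)=\int q(z|\theta)\pi(\theta)\,d\theta .
\]
Thus $g$ is the density of proposals in equilibrium. For bounded $\phi$ put
\[
\Delta_t(\phi)=\int\phi(\bar F_t-h),\qquad
b_\phi=\int\frac{\phi\,\dv(g^2\nabla h)}{2(d+2)\,g^2\,(\omega_dg)^{2/d}},\qquad
\xi_n=\frac{\phi(\tilde\zeta_n)}{g(\tilde\zeta_n)}\{Y_n-h(\tilde\zeta_n)\},
\]
where $\xi_n=0$ if $\tilde\zeta_n\notin\Theta$. The constant $b_\phi$ integrates the classical pointwise bias of nearest-neighbour regression \citep{mack}.

\begin{lemma}
\label{lem:lin}
Assume {\bf(C3)} and {\bf(D1)}--{\bf(D3)}, and let $\phi$ be bounded.
\begin{itemize}
\item[(a)] $\|\Delta_t(\phi)\|_2\le C\|\phi\|_\infty(t^{-1/2}+\rho_t^s)$.
\item[(b)] If $K_t\to\infty$, then $\Delta_t(\phi)=t^{-1}\sum_{n\le t}\xi_n+B_t$ with $\|B_t\|_1=o(t^{-1/2})+O(\rho_t^s)$. If also {\bf(D4)} holds and $|\phi|\le Cp$, then $\|B_t-b_\phi\rho_t^2\|_1=o(t^{-1/2}+\rho_t^2)$.
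\item[(c)] Let $r_t=C\{(K_t+\log t)/t\}^{1/d}$ with $C$ large enough. With probability $1-O(t^{-4})$ the following holds for all $z\in\Theta$: the $K_t$ nearest locations in $\A_t$ lie within $r_t$ of $z$ and, if $K_t\ge t^{1/4}$, then $\hat h_t(z)\ge h_0/2$.
\end{itemize}
\end{lemma}

To pass from the likelihood to the chain we use the Poisson equation, as is customary for adaptive MCMC \citep{am,fort}. Since estimates may vanish, we compare them through $\ell(v,\tilde v)=|v-\tilde v|/\max(v,\tilde v)$, with $\ell(0,0)=0$.

\begin{lemma}
\label{lem:poi}
Assume {\bf(C1)} and let $f:\Theta\to[-1,1]$. If $Z_F\ge Z/2$, there is a bounded solution of $u_F-P_Fu_F=f-\nu_Ff$ with $u_F(\theta_0,1)=0$. If also $Z_{F'}\ge Z/2$, then
\[
\|u_F\|_\infty\le C,\quad|u_F(\theta,v)-u_F(\theta,\tilde v)|\le C\ell(v,\tilde v),\quad
\|u_F-u_{F'}\|_\infty\le C\int E_z\,\ell(F(z,Y),F'(z,Y))\,dz .
\]
\end{lemma}

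The next two theorems hold with one stream or two.

\begin{theorem}[Rate of convergence]
\label{thm:rate}
Assume {\bf(C3)} and {\bf(D1)}--{\bf(D3)}. For all $M$,
\[
\sup_{|f|\le1}\|\hat\pi_Mf-\pi f\|_2\le C\{M^{-1/2}+\bar\rho_M(s)\}.
\]
In particular, for bounded $K_t$ the error is $O(M^{-\min(1/2,s/d)})$.
\end{theorem}

\begin{theorem}[Bias and central limit theorem]
\label{thm:clt}
Assume {\bf(C3)}, {\bf(D1)}--{\bf(D3)} and $K_t\to\infty$. For bounded $f$, let $\sigma^2$ be its asymptotic variance under $P$, and put
\[
\phi=\frac{p\,(f-\pi f)}Z,\qquad\tau^2=\int\frac{\phi(z)^2\Var_z(Y)}{g(z)}\,dz .
\]
There are random variables $\Xi_M\Rightarrow\calN(0,\sigma^2+2\tau^2)$ such that
\[
\hat\pi_Mf-\pi f=M^{-1/2}\Xi_M+o_P(M^{-1/2})+O_P(\bar\rho_M(s)).
\]
If {\bf(D4)} holds as well, then with $b(f)=b_\phi$,
\[
\hat\pi_Mf-\pi f=M^{-1/2}\Xi_M+b(f)\bar\rho_M(2)+o_P\{M^{-1/2}+\bar\rho_M(2)\}.
\]
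\end{theorem}

For $K_t\sim\sqrt t$ we have $\bar\rho_M(2)\sim\frac d{d-1}M^{-1/d}$ if $d\ge2$, and $\bar\rho_M(2)\sim M^{-1}\log M$ if $d=1$. This settles the behaviour of the original tuning.

\begin{corollary}
\label{cor:sqrt}
Assume {\bf(C3)}, {\bf(D1)}--{\bf(D4)} and $K_t\sim\sqrt t$. Then $\sqrt M(\hat\pi_Mf-\pi f)$ converges in law to $\calN(0,\sigma^2+2\tau^2)$ if $d=1$, and to $\calN(2b(f),\sigma^2+2\tau^2)$ if $d=2$. If $d\ge3$, then $M^{1/d}(\hat\pi_Mf-\pi f)\to\frac d{d-1}b(f)$ in probability.
\end{corollary}

{\it Remark 3:} The bias does not vanish in general. We have $b(f)=\operatorname{Cov}_\pi(f,\chi)$, where $\chi$ is $\dv(g^2\nabla h)$ times a positive continuous function. Let $h$ be nonconstant, but constant near $\partial\Theta$. Then $\chi=0$ near $\partial\Theta$, while $\chi\not\equiv0$ because $\int h\dv(g^2\nabla h)=-\int g^2\|\nabla h\|^2<0$. So $b(\chi)>0$, and Theorem~\ref{thm:rate} is sharp for $s=2$ and every $K_t\to\infty$ satisfying (C3).

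{\it Remark 4:} By Theorem~\ref{thm:erg}, when $K_t\to\infty$ each fixed-lag autocorrelation converges to that of the exact chain. An effective sample size computed from finitely many lags therefore misses $2\tau^2$, and the omission can reverse a comparison. Take indicator labels and $q=p$. Proposition 2 and Corollary 2 of \citet{dl} give $\sigma^2\ge2\int\phi^2h^2/q-\Var_\pi f$ for an independence sampler. Since $\Var_z(Y)=h(1-h)$,
\[
\sigma^2+2\tau^2\ge2\int\phi^2h/p-\Var_\pi f=(2/Z-1)\Var_\pi f .
\]
The right side is the asymptotic variance of plain ABC-MCMC, which here moves to a fresh draw from $\pi$ with probability $Z$ at each step. In this case recycling gives no asymptotic gain.

\medskip
Besides standard inequalities and the Mecke formula \citep{lp}, the proofs use the following two results.

\begin{theorem}[Soft local times - \citealp{popov}, Section 4]
\label{thm:slt}
Let $\mu$ be a Radon measure on a locally compact Polish space, and let $\gamma$ be a probability density with respect to $\mu$. Let $\{(w_i,H_i)\}$ be a Poisson process whose intensity is the product of $\mu$ and Lebesgue measure on $(0,\infty)$. Almost surely $\mathcal E=\min_iH_i/\gamma(w_i)$ is attained at a single index $i^*$. The variables $\mathcal E\sim\mathrm{Exp}(1)$ and $w_{i^*}\sim\gamma\mu$ and the process $\{(w_i,H_i-\mathcal E\gamma(w_i))\}_{i\ne i^*}$ are independent, and the last has the law of the original process.
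\end{theorem}

\begin{theorem}[Entropy of smooth functions - \citealp{vdv}, Theorem 2.7.1]
\label{thm:ent}
On a bounded convex subset of $\RR^d$ with nonempty interior, a family of functions whose derivatives of orders $0,\dots,m$ are uniformly bounded has, for $0<\delta\le1$, a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-d/m})$ elements.
\end{theorem}

\subsection{Proofs of theorems}

We first construct the sampler from a Poisson process. Let $\Pi$ be a unit-rate Poisson process of points $x=(z_x,H_x)\in\RR^d\times(0,\infty)$. Give each point an independent label $Y_x$ simulated at $z_x$, with $Y_x=0$ outside $\Theta$. At iteration $n$, generate $(\tilde\zeta_n,Y_n)$ by applying Theorem~\ref{thm:slt}, with $w=(z,Y)$ and density $q(z|\theta_{n-1})$, to the process left by iteration $n-1$. All other draws are independent of $\Pi$. By induction this produces Algorithm~\ref{alg}, together with variables $\mathcal E_n\sim\mathrm{Exp}(1)$ that are independent of $\F_{n-1}$ and that we include in $\F_n$.

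For a function $\gamma\ge0$, let $\A_t^\gamma$ be the set of labelled points with $z_x\in\Theta$ and $H_x\le t\gamma(z_x)$. The construction gives
\begin{equation}
\label{eq:rep}
\A_t=\A_0\cup\A_t^{g_t},\qquad g_t=\frac1t\sum_{n=1}^t\mathcal E_n\,q(\cdot|\theta_{n-1}).
\end{equation}
The event $\Omega_t^0=\{\frac12\le t^{-1}\sum_{n\le t}\mathcal E_n\le2\}$ has probability at least $1-2e^{-ct}$.

Put $\iota=1$ for one stream and $\iota=0$ for two, and let $k=K-\iota$. When $\A_t$ has at least $k$ pairs, for almost every $z$,
\begin{equation}
\label{eq:D}
\bar F_{t,K}(z)-h(z)=\frac{\sum_{j\le k}W_j\{Y_{(j)}-h(z)\}}{\iota+\sum_{j\le k}W_j},
\end{equation}
where $W_j$ and $Y_{(j)}$ are the weights and labels in $\hat h(z;\A_t,k)$. We write $D(z;\A)$ for the left side computed from a history $\A$.

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Call $z\in\Theta$ \emph{regular} if $p(z)>0$, the limit in (C2) holds at $z$, $z$ is a Lebesgue point of $\one_\Theta$ and $h\one_\Theta$, and $z$ is not a location of $\A_0$. Almost every $z\in\Theta$ is regular.

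(a) Fix a regular $z$ and any sequence $k\to\infty$ with $k=o(t)$. Put $\rho=(k/t)^{1/d}$. For constants $a,\gamma\ge0$, consider the number of points of $\A_t^\gamma$ in $B(z,a\rho)$ and the sum of their labels. Their means are $k\omega_da^d\gamma+o(k)$ and $kh(z)\omega_da^d\gamma+o(k)$, and their variances are $O(k)$. After division by $k$ they therefore converge in probability. Both are monotone in $a$ and in $\gamma$, so the convergence is uniform over bounded sets of $(a,\gamma)$.

On $\Omega_t^0$ we have $\beta p(z)/2\le g_t(z)\le2\bar q$, and by (C2) the oscillation of $g_t$ on $\Theta\cap B(z,a\rho)$ tends to zero. Let $n(r)$ and $y(r)$ be the count and the label sum of $\A_t$ in $B(z,r)$. Bounding $g_t$ above and below by constants in \eqref{eq:rep} gives, uniformly for bounded $a$,
\[
n(a\rho)=k\omega_da^dg_t(z)+o_P(k),\qquad y(a\rho)=h(z)n(a\rho)+o_P(k).
\]
Hence the $k$th neighbour distance is $d_k=\rho\{(\omega_dg_t(z))^{-1/d}+o_P(1)\}$. Taking $k=\max(K_{t+i},\lceil\sqrt t\rceil)$ proves the first claim.

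For the second claim take $k=K_{t+i}-\iota$. Under (U), the sums $\sum W_j$ and $\sum W_jY_{(j)}$ are $n(d_k)$ and $y(d_k)$ with probability tending to one. Under (L) they are $d_k^{-1}\int_0^{d_k}n(r)\,dr$ and $d_k^{-1}\int_0^{d_k}y(r)\,dr$. Thus $k^{-1}\sum W_j$ tends to $1$ or to $1/(d+1)$, and the weighted average tends to $h(z)$. One further label of weight $1$ does not change this limit.

(b) If $K_t\to\infty$, apply (a) and dominated convergence. Otherwise $k$ is eventually constant, and we may assume $k\ge1$ since $D=0$ for $k=0$.

Given $\epsilon>0$, choose a compact set $\Theta'$ of regular points with prior mass at least $1-\epsilon$, on which $p\ge p_0>0$. Let $0<\delta\le\beta p_0/16$. Partition $\Theta'$ into finitely many Borel cells $\Theta_j\subset B(z_j,\eta_j)$, $z_j\in\Theta'$, such that $B(z_j,2\eta_j)$ contains no location of $\A_0$ and every $q(\cdot|\theta)$ oscillates by at most $\delta$ on $\Theta\cap B(z_j,2\eta_j)$. On $\Omega_t^0$, for each $j$ some $\gamma$ in the finite set $\Gamma=\delta\mathbf Z\cap[\beta p_0/4,2\bar q]$ satisfies $\gamma\le g_t\le\gamma+3\delta$ on $\Theta\cap B(z_j,2\eta_j)$.

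For $z\in\Theta_j$ and $\gamma\in\Gamma$, let $I_\gamma(z)=0$ if the $k$ points of $\A_t^{\gamma+3\delta}$ nearest to $z$ exist, belong to $\A_t^\gamma$ and lie within $\eta_j$ of $z$. Let $I_\gamma(z)=1$ otherwise. For the $\gamma$ just selected, $I_\gamma(z)=0$ implies $D(z;\A_t)=D(z;\A_t^\gamma)$. So on $\Omega_t^0$,
\begin{equation}
\label{eq:cell}
\Big|\int_{\Theta_j}fp\,D(\cdot;\A_t)\Big|\le\max_{\gamma\in\Gamma}\Big\{\Big|\int_{\Theta_j}fp\,D(\cdot;\A_t^\gamma)\Big|+2\int_{\Theta_j}pI_\gamma\Big\}.
\end{equation}
The right side involves only $\Pi$. Fix $\gamma$. Heights are uniform given locations, so $EI_\gamma(z)\le3k\delta/\gamma+o(1)$. Conditioning on locations in \eqref{eq:D} gives, for each $a>0$,
\[
|ED(z;\A_t^\gamma)|\le t\gamma\int_{\Theta\cap B(z,at^{-1/d})}|h-h(z)|+\Pr\{\A_t^\gamma\text{ has fewer than $k$ points in }B(z,at^{-1/d})\}.
\]
Letting $t\to\infty$ and then $a\to\infty$ shows that $ED(z;\A_t^\gamma)\to0$.

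With probability tending to one, the bounded variables $D(z;\A_t^\gamma)$ and $I_\gamma(z)$ are determined by $\Pi$ over any fixed ball around $z$. Their covariances at distinct points therefore tend to zero. By dominated convergence, so do the variances of both integrals on the right of \eqref{eq:cell}, uniformly in $|f|\le1$. Summing over cells, the upper limit in (b) is at most $\epsilon+24k\delta/(\beta p_0)$. Let $\delta\to0$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
Since $v,v'\le1$, applying (C1) to both $q(\zeta|\theta)$ and $q(\theta|\zeta)$ gives
\begin{equation}
\label{eq:minor}
q(\zeta|\theta)\,\alpha(\theta,v;\zeta,v')\ge\beta p(\zeta)v'.
\end{equation}
We use this for a regeneration argument over a window $t+1,\dots,t+L$, with $L$ fixed and $t\to\infty$.

\emph{Step 1: tightness.} Let $\calR_n=\{\zeta_n\in\Theta,\ U_nq(\zeta_n|\theta_{n-1})\le\beta p(\zeta_n)\hat h_n(\zeta_n)\}$. By \eqref{eq:minor}, $\theta_n=\zeta_n$ on $\calR_n$. The probability $\Pr(\calR_n|\F_{n-1})$ equals $\beta\int p\bar F_{n-1,K_n}$ with one stream and $\beta E(\int p\bar F_n|\F_{n-1})$ with two. It tends to $\beta Z$ in $L^1$ by Lemma~\ref{lem:weak}(b). The probability that no $\calR_n$ occurs in the window thus tends to $(1-\beta Z)^L$.

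Let $Q$ be the proposal kernel restricted to $\Theta$. We have $\Pr(\calR_n,\theta_n\in A)\le\int_Ap$. Each later state is either the preceding state or a proposal, so $\Pr(\calR_n,\theta_{n+j}\in A)\le p(I+Q)^j(A)$. Hence, for $A\subset\Theta$,
\[
\limsup_t\Pr(\zeta_t\in A)\le(1-\beta Z)^L+\sum_{j<L}p(I+Q)^jQ(A).
\]
The sum is a finite measure and $L$ is arbitrary, so the proposals that fall in $\Theta$ are tight. Given $\F_t$, the density of $\zeta_{t+j}$ on $\Theta$ is at most $\bar q$ for $j\ge1$. Restricting to a large ball and using dominated convergence, we obtain the following. If $\Psi_t:\Theta\to[0,1]$ is $\F_t$-measurable and $\Psi_t(z)\to0$ in probability for almost every $z$, then
\begin{equation}
\label{eq:transfer}
E[\Psi_t(\zeta_{t+j});\,\zeta_{t+j}\in\Theta]\to0 .
\end{equation}

\emph{Step 2: freezing the history.} Put $F^\circ(z,y)=h(z)$ if $K_t\to\infty$, and $F^\circ=F_t$ if $K_t$ is bounded, hence eventually constant. Write $Z^\circ=Z_{F^\circ}$ and $\nu^\circ=\nu_{F^\circ}$, with $\nu^\circ$ arbitrary if $Z^\circ=0$. By Lemma~\ref{lem:weak}(b), $Z^\circ\to Z$ in probability and $\sup_{|f|\le1}E|\nu^\circ f-\pi f|\to0$. We claim that for $1\le j\le i\le L$,
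\begin{equation}
\label{eq:freeze}
\{\hat h_{t+i}(\zeta_{t+j})-F^\circ(\zeta_{t+j},Y_{t+j})\}\one_{\{\zeta_{t+j}\in\Theta\}}\to0\quad\text{in probability}.
\end{equation}
The probability that two of the locations drawn in the window lie in $\Theta$ and within $\delta$ of each other is at most $4L^2\bar q\omega_d\delta^d$. By Lemma~\ref{lem:weak}(a) and \eqref{eq:transfer}, the $K_{t+i}$th neighbour distance of $\zeta_{t+j}$ in $\A_t$ tends to zero. So, with probability tending to one, no other location drawn in the window enters the estimate at $\zeta_{t+j}$, and $\hat h_{t+i}(\zeta_{t+j})=F_{t,K_{t+i}}(\zeta_{t+j},Y_{t+j})$. This proves \eqref{eq:freeze} for bounded $K_t$. If $K_t\to\infty$, apply \eqref{eq:transfer} once more, with $\Psi_t(z)=E_z|F_{t,K_{t+i}}(z,Y)-h(z)|$.

\emph{Step 3: coupling.} Let $T$ be the first $n>t$ with $\zeta_n\in\Theta$ and $U_nq(\zeta_n|\theta_{n-1})\le\beta p(\zeta_n)F^\circ(\zeta_n,Y_n)$. Given $\F_t$, the variable $T-t$ is geometric with parameter $\beta Z^\circ$. Given $\F_t$ and $T$, the pair $(\zeta_T,F^\circ(\zeta_T,Y_T))$ has law $\nu^\circ$. Start a $P_{F^\circ}$-chain from this pair at time $T$. Drive it with the sampler's own $(\zeta_n,Y_n,U_n)$ until its parameter first differs from the sampler's, and with fresh randomness afterwards. Given $\F_t$ and $T$, this chain is stationary.

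By \eqref{eq:minor} and \eqref{eq:freeze}, the probability that $T\le t+L$ and $\theta_T\ne\zeta_T$ tends to zero. A first disagreement at a later step $n$ requires $U_n$ to fall between
\[
\min(1,rv'/v)\quad\text{and}\quad\min\{1,r\hat h_n(\zeta_n)/\hat h_n(\theta_{n-1})\},\qquad r=\frac{p(\zeta_n)q(\theta_{n-1}|\zeta_n)}{p(\theta_{n-1})q(\zeta_n|\theta_{n-1})}.
\]
Here $v$ and $v'$ are the current and proposed values of the stationary chain. For that chain, $v\le\epsilon$ has conditional probability at most $\epsilon/Z^\circ$, and $r$ has conditional mean at most $1/Z^\circ$. So $1/v$ and $r$ are bounded in probability. Both $\theta_{n-1}$ and $\zeta_n$ were proposed in the window, so by \eqref{eq:freeze} the two acceptance probabilities differ by $o_P(1)$. The probability of any disagreement between times $T$ and $t+L$ therefore tends to zero.

\emph{Step 4: conclusion.} The coupling gives
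\begin{equation}
\label{eq:mix}
\limsup_t\sup_{|f|\le1}E\big|E\{f(\theta_{t+L})|\F_t\}-\pi f\big|\le2(1-\beta Z)^L .
\end{equation}
As $L$ is arbitrary, convergence in total variation follows. For $n'\ge n+L$, conditioning on $\F_{n'-L}$ and using \eqref{eq:mix} bounds $|E[\{f(\theta_n)-\pi f\}\{f(\theta_{n'})-\pi f\}]|$ by $4(1-\beta Z)^L+o(1)$ as $n'\to\infty$, uniformly in $n$ and $f$. Expanding the square gives the second claim. If $K_t\to\infty$, the chain of Step 3 is the stationary exact chain, and the last claim follows by considering the event $T\le t+L-m$.
\end{proof}

Step 1 shows that the current state is, with high probability, a recent proposal. Together with \eqref{eq:freeze} this gives, when $K_t\to\infty$,
\begin{equation}
\label{eq:cur}
\hat h_n(\theta_{n-1})-h(\theta_{n-1})\to0,\qquad\{\hat h_n(\zeta_n)-h(\zeta_n)\}\one_{\{\zeta_n\in\Theta\}}\to0\qquad\text{in probability}.
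\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:absl}]
The construction \eqref{eq:rep} allows vector labels. The proof of Lemma~\ref{lem:weak}(a) applies to any nonnegative function of the label with locally bounded second moment, at Lebesgue points of its mean. Apply it to the positive and negative parts of each coordinate. Then $\hat\mu_z\to\mu_z$ and $\hat\Sigma_z\to\Sigma_z$ in probability for almost every $z$. By continuity of the Gaussian density and bounded convergence, Lemma~\ref{lem:weak} holds for ABSL. Beyond that lemma, the proof of Theorem~\ref{thm:erg} uses only that $\hat h$ lies in $[0,1]$ and is determined by the $K$ nearest pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We may take $|\phi|\le1$ and $t$ large. We drop the index $t$ from $K_t$, $\rho_t$ and $\A_t^\gamma$.

\emph{Step 1: geometry.} Let $\G$ consist of the functions $\int q(\cdot|\theta)\,m(d\theta)$ on $\Theta$, where $m$ is a measure of total mass in $[\frac12,2]$. It contains $g$, and it contains $g_t$ on $\Omega_t^0$. By (D2) its members lie between two positive constants $c_0$ and $c_1$. By Theorem~\ref{thm:ent} it has $2^{-j}$-nets $\G_j\subset\G$ with $\log|\G_j|\le C2^{j/5}$. Put $J=\lfloor\frac45\log_2t\rfloor$, so that $\log|\G_J|\le Ct^{4/25}$.

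Let $d_j^\gamma(z)$ be the $j$th neighbour distance of $z$ in $\A^\gamma$, taken to be the diameter of $\Theta$ if there are too few points. Let $R(z)=d_{K+1}^{c_0}(z)$, which bounds $d_j^\gamma(z)$ for all $\gamma\in\G$ and $j\le K+1$. By convexity, $\Theta\cap B(z,r)$ has volume at least $cr^d$ for $z\in\Theta$ and $r$ up to the diameter. A Poisson variable $X$ with mean $\lambda$ satisfies $\Pr(X\le K)\le e^{K-\lambda/2}$ and $\Pr(X\ge2\lambda+y)\le e^{-y}$. The first bound gives
\begin{equation}
\label{eq:tail}
\Pr\{R(z)\ge a\rho\}\le\min\{1,e^{K(1-ca^d)}\}\le e^{1-ca^d}.
\end{equation}
There is an event $\Omega_t$ of probability $1-O(t^{-4})$, not involving the labels, on which
\begin{equation}
\label{eq:good}
|\A^{c_1}|\le Ct,\qquad\sup_zR(z)\le r_t,\qquad|\A^\gamma\triangle\A^{\gamma'}|\le Ct(\|\gamma-\gamma'\|_\infty+t^{-4/5})\quad\text{for all }\gamma,\gamma'\in\G.
\end{equation}
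The first statement is a Poisson tail bound. The second follows from \eqref{eq:tail} and a union bound over a $t^{-1/d}$-net of $\Theta$, because $R$ is $1$-Lipschitz. For the third, a union bound over $\gamma^*\in\G_J$ and $0\le j\le J$ shows that each band $\{z_x\in\Theta,\ |H_x/t-\gamma^*(z_x)|\le2^{1-j}\}$ contains at most $C(t2^{-j}+t^{1/5})$ points. If $\|\gamma-\gamma'\|_\infty\le2^{-j}$, then $\A^\gamma\triangle\A^{\gamma'}$ lies in such a band. Distances above $1$ are covered by the first statement.

Below we work on $\Omega_t\cap\Omega_t^0$, whose complement contributes $O(t^{-2})$ to the norms in the lemma. We also ignore $\A_0$ in (a) and (b), since it changes $\Delta_t(\phi)$ by at most $Cr_t^d/K=O(t^{-1}\log t)$. Let $\gamma_t$ be an element of $\G_J$ within $2^{-J}$ of $g_t$.

\emph{Step 2: the influence of one label.} Let $\mathcal S^\gamma(z)$ be the set of the $k=K-\iota$ points of $\A^\gamma$ nearest to $z$, or all of $\A^\gamma$ if it has fewer. For $x\in\A^{c_1}$ define
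\[
V_x(\gamma)=\frac1K\int\phi(z)\one_{\{x\in\mathcal S^\gamma(z)\}}dz,\qquad\bar V_x=\frac1K\int\one_{\{\|z-z_x\|\le R(z)\}}dz,
\]
so that $|V_x(\gamma)|\le\bar V_x$. By \eqref{eq:rep} and \eqref{eq:D}, $\Delta_t(\phi)=N(g_t)+B(g_t)$, where
\[
N(\gamma)=\sum_x\{Y_x-h(z_x)\}V_x(\gamma),\qquad B(\gamma)=\frac1K\int\phi(z)\sum_{x\in\mathcal S^\gamma(z)}\{h(z_x)-h(z)\}\,dz .
\]
Adding a point cannot increase $R$. The Mecke formula, Minkowski's inequality and \eqref{eq:tail} therefore give
\[
E\sum_x\bar V_x^3\le Ct\Big(\frac1K\int_{\RR^d}e^{-c\|w\|^d/\rho^d}dw\Big)^3\le Ct^{-2}.
\]
So $\Lambda=1+(t^2\sum_x\bar V_x^3)^{1/3}$ is bounded in $L^3$.

Pass from $\A^\gamma$ to $\A^{\gamma'}$ by inserting or deleting one point at a time. Every intermediate set contains $\A^{c_0}$. Each operation thus exchanges at most one neighbour of $z$, and none unless the point is within $R(z)$ of $z$. Write $\delta'=\|\gamma-\gamma'\|_\infty+t^{-4/5}$. H\"older's inequality and \eqref{eq:good} yield
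\begin{equation}
\label{eq:l1}
\sum_x|V_x(\gamma)-V_x(\gamma')|\le2\sum_{x\in\A^\gamma\triangle\A^{\gamma'}}\bar V_x\le C\Lambda\delta'^{2/3}.
\end{equation}
Since $\sum a_x^2\le(\sum|a_x|)^{1/2}(\sum|a_x|^3)^{1/2}$, we also have
\begin{equation}
\label{eq:l2}
\sum_x|V_x(\gamma)-V_x(\gamma')|^2\le C\Lambda^2t^{-1}\delta'^{1/3}.
\end{equation}

\emph{Step 3: the noise term.} Condition on the unlabelled process. The variables $Y_x-h(z_x)$ are then independent, centred and bounded. Given $\delta>0$, let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $2^{-j}\ge\delta$, or $0$ if there is none. Join $g$ to any $\gamma\in\G$ with $\|\gamma-g\|_\infty\le\delta$ through the approximations of $\gamma$ in $\G_{j_0},\dots,\G_J$.

At level $j$ there are at most $\exp(C2^{j/5})$ possible links, each with $\delta'\le C2^{-j}$. By Hoeffding's inequality and \eqref{eq:l2}, the largest increment of $N$ over these links has conditional $L^2$ norm at most $C\Lambda t^{-1/2}2^{-j/6}2^{j/10}$. By \eqref{eq:l1}, the last link, from $\G_J$ to $\gamma$, contributes at most $C\Lambda t^{-8/15}$. Summing over levels,
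\begin{equation}
\label{eq:chain}
\Big\|\one_{\Omega_t}\sup_{\gamma\in\G,\ \|\gamma-g\|_\infty\le\delta}|N(\gamma)-N(g)|\Big\|_2\le Ct^{-1/2}(\delta^{1/15}+t^{-1/30}).
\end{equation}
Moreover $\sum_x\bar V_x^2\le C\Lambda^2/t$ on $\Omega_t$, so $\|\one_{\Omega_t}N(g)\|_2\le Ct^{-1/2}$. Taking $\delta=c_1$ shows that $N(g_t)$ is $O(t^{-1/2})$ in $L^2$.

\emph{Step 4: the smoothing term.} If $s\le1$, then $|B(g_t)|\le C\int R^s$, which is $O(\rho^s)$ in $L^2$ by \eqref{eq:tail}. Let $s>1$. By \eqref{eq:l1}, $|B(g_t)-B(\gamma_t)|\le C\Lambda t^{-8/15}$. Let $m^\gamma(z,r)$ be the $\gamma$-weighted mean of $h-h(z)$ over $\Theta\cap B(z,r)$. On $\Omega_t$ we have $B(\gamma)=B^\circ(\gamma)+\int\phi T^\gamma$, where
\begin{align*}
B^\circ(\gamma)&=\frac kK\int\phi(z)\,m^\gamma(z,d_{k+1}^\gamma(z))\,dz,\\
T^\gamma(z)&=\frac1K\one_{\{d_{k+1}^\gamma(z)\le r_t\}}\sum_{x\in\mathcal S^\gamma(z)}\{h(z_x)-h(z)-m^\gamma(z,d_{k+1}^\gamma(z))\}.
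\end{align*}
Fix $\gamma\in\G_J$ and consider the unconditional law of $\Pi$. Given $d_{k+1}^\gamma(z)=r\le r_t$, the $k$ nearer locations are independent with density proportional to $\gamma$ on $\Theta\cap B(z,r)$. As $h$ is Lipschitz, $Ee^{\lambda T^\gamma(z)}\le\exp(C\lambda^2r_t^2/K)$ for all real $\lambda$. Also, $T^\gamma(z)$ depends only on $\Pi$ over $B(z,r_t)$. Extend $\phi T^\gamma$ by zero and write
\[
\int\phi T^\gamma=\int_{[0,3r_t)^d}\sum_{i\in\mathbf Z^d}(\phi T^\gamma)(z+3r_ti)\,dz .
\]
Each inner sum has at most $Cr_t^{-d}$ nonzero terms, and they are independent. By Jensen's inequality, $\int\phi T^\gamma$ is sub-Gaussian with variance parameter $Cr_t^{d+2}/K\le C\rho^2t^{-1}\log^3t$. Its largest absolute value over $\G_J$ therefore has $L^2$ norm at most
\[
C\rho\,t^{-1/2+2/25}\log^{3/2}t\le C\rho\,t^{-2/5}\le C(t^{-1/5}\rho^2+t^{-3/5}).
\]
Thus, in $L^2$,
\begin{equation}
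\label{eq:B}
B(g_t)=B^\circ(\gamma_t)+o(t^{-1/2}+\rho^2).
\end{equation}
Members of $\G$ are uniformly Lipschitz and bounded below, so the $\gamma$-weighted centre of a ball of radius $r$ inside $\Theta$ is within $Cr^2$ of its centre. Taylor's formula gives
\begin{equation}
\label{eq:m}
|m^\gamma(z,r)|\le Cr^s+r\|\nabla h(z)\|\one_{\{\dist(z,\partial\Theta)<r\}}.
\end{equation}
By convexity, the points of $\Theta$ within $a$ of the boundary have volume at most $Ca$. So \eqref{eq:tail} gives
\begin{equation}
\label{eq:bdry}
\int\big\|R(z)\one_{\{\dist(z,\partial\Theta)<R(z)\}}\big\|_2\,dz\le C\rho\int e^{-c\dist(z,\partial\Theta)^d/\rho^d}dz\le C\rho^2 .
\end{equation}
Hence $B^\circ(\gamma_t)$ is $O(\rho^s)$ in $L^2$. For every $s$ we have shown that $B(g_t)=O(\rho^s)+o(t^{-1/2})$ in $L^2$. With Step 3 this proves (a).

\emph{Step 5: the leading terms.} Let $K\to\infty$. For fixed $z$, the martingale average $t^{-1}\sum_{n\le t}(\mathcal E_n-1)q(z|\theta_{n-1})$ tends to zero in $L^2$, and Theorem~\ref{thm:erg} then gives $g_t(z)\to g(z)$ in probability. As $\G$ is relatively compact in $C^1$, both $g_t$ and $\gamma_t$ converge to $g$ in $C^1$, in probability. Apply \eqref{eq:chain} with small $\delta$ on the event $\|g_t-g\|_\infty\le\delta$, and with $\delta=c_1$ and the Cauchy--Schwarz inequality on its complement. This gives $N(g_t)-N(g)=o(t^{-1/2})$ in $L^1$.

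Define $N'(\gamma)$ in the same way as $N(\gamma)$, with weights $t^{-1}(\phi/g)(z_x)\one_{\{x\in\A^\gamma\}}$ in place of $V_x(\gamma)$. Then $N'(g_t)=t^{-1}\sum_{n\le t}\xi_n$. By \eqref{eq:good} the new weights also satisfy the final bounds in \eqref{eq:l1} and \eqref{eq:l2}, so $N'(g_t)-N'(g)=o(t^{-1/2})$ in $L^1$. It remains to compare $N$ and $N'$ at the deterministic function $g$. Independence of the labels and the Mecke formula give
\[
tE\{N(g)-N'(g)\}^2\le\int g(z)\,E\Big[\int_{\RR^d}\phi(z+\rho w)\one_{\{\rho\|w\|<d_k^g(z+\rho w)\}}dw-\frac{\phi(z)}{g(z)}\Big]^2dz,
\]
where the inner integrand is zero if $z+\rho w\notin\Theta$. For interior $z$ and fixed $w$, the Poisson law of large numbers gives $d_k^g(z+\rho w)/\rho\to(\omega_dg(z))^{-1/d}$ in probability. The ball of this radius has volume $1/g(z)$. By \eqref{eq:tail}, the indicator has $L^2$ norm at most $Ce^{-c\|w\|^d}$. By Minkowski's inequality the bracket is therefore bounded in $L^2$, and it tends to zero in $L^2$ at every interior Lebesgue point of $\phi$. Thus $N(g)-N'(g)=o(t^{-1/2})$ in $L^2$. With Step 4 this proves the first part of (b).

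Now assume (D4) and $|\phi|\le Cp$. Uniformly over $\gamma\in\G$ and balls inside $\Theta$,
\[
m^\gamma(z,r)=\frac{r^2}{2(d+2)}\frac{\dv(\gamma^2\nabla h)(z)}{\gamma(z)^2}+o(r^2).
\]
This is Taylor's formula, the uniform law on a ball of radius $r$ having covariance $r^2I/(d+2)$. Placing $\A^{\gamma_t}$ between $\A^{g-\epsilon}$ and $\A^{g+\epsilon}$ shows that $d_{k+1}^{\gamma_t}(z)/\rho\to(\omega_dg(z))^{-1/d}$ in probability at interior points. Uniform integrability follows from \eqref{eq:tail}. So the balls inside $\Theta$ contribute $b_\phi\rho^2+o(\rho^2)$ to $B^\circ(\gamma_t)$ in $L^1$. The remaining balls contribute $o(\rho^2)$ by \eqref{eq:m} and \eqref{eq:bdry}, because $|\phi|\,\|\nabla h\|$ tends to zero at the boundary. With \eqref{eq:B} this completes (b).

\emph{Step 6: part (c).} The bound on distances is in \eqref{eq:good}. Suppose $K\ge t^{1/4}$. Balls have Vapnik--Chervonenkis dimension $d+1$, so they cut at most $(Ct)^{d+1}$ subsets out of each $\A^\gamma$, $\gamma\in\G_J$. Condition on the unlabelled process. By Hoeffding's inequality, all such subsets with at least $t^{1/4}/2$ points have average label at least $3h_0/4$, except with probability $(Ct)^{d+1}\exp(Ct^{4/25}-ct^{1/4})=O(t^{-4})$.

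Almost surely no sphere contains more than $d+1$ locations of $\Pi$. By \eqref{eq:good}, the $K$ pairs of $\A_t$ nearest to any $z$ thus differ from one of the subsets cut out of $\A^{\gamma_t}$ in at most $Ct^{1/5}=o(K)$ elements. Hence $\hat h_t(z)\ge h_0/2$ for large $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poi}]
By \eqref{eq:minor}, $P_F\ge\beta Z_F\nu_F$ from every state. Writing $\osc u=\sup u-\inf u$, we get $\osc P_Fu\le(1-\beta Z/2)\osc u$ for bounded $u$, and so
\begin{equation}
\label{eq:osc}
\osc u\le\frac2{\beta Z}\osc(u-P_Fu).
\end{equation}
The series $\sum_{j\ge0}(P_F^jf-\nu_Ff)$ converges uniformly and, after a constant is subtracted, gives $u_F$. It is bounded by \eqref{eq:osc}.

Since $\min(1,\lambda a)\ge\lambda\min(1,a)$ for $0\le\lambda\le1$, changing either likelihood argument of $\alpha$ from $v$ to $\tilde v$ changes $\alpha$ by at most $\ell(v,\tilde v)$. With $v'=F(\zeta,Y)$, the Poisson equation can be rearranged as
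\[
u_F(\theta,v)=\frac{f(\theta)-\nu_Ff+\int q(\zeta|\theta)E_\zeta\{\alpha(\theta,v;\zeta,v')u_F(\zeta,v')\}\,d\zeta}{\int q(\zeta|\theta)E_\zeta\,\alpha(\theta,v;\zeta,v')\,d\zeta}.
\]
The denominator is at least $\beta Z/2$, which gives the second bound. It follows that
\[
\|(P_{F'}-P_F)u_F\|_\infty\le C\bar q\int E_z\,\ell(F(z,Y),F'(z,Y))\,dz .
\]
Finally, $(I-P_{F'})(u_{F'}-u_F)$ differs from $(P_{F'}-P_F)u_F$ by a constant. Applying \eqref{eq:osc} to $F'$ gives the third bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $|f|\le1$ and $\phi=p(f-\pi f)/Z$. Put $X_t=(\theta_t,\hat h_t(\theta_t))$, $Z_t=Z_{F_t}$ and $u_t=u_{F_t}\one_{\{Z_t\ge Z/2\}}$. Define bounded martingale differences $m_{t+1}=u_{t+1}(X_{t+1})-E\{u_{t+1}(X_{t+1})|\F_t\}$, and define the bounded remainder $e_t$ by
\begin{equation}
\label{eq:dec}
f(\theta_t)-\pi f=\Delta_t(\phi)+m_{t+1}+u_t(X_t)-u_{t+1}(X_{t+1})+e_t .
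\end{equation}
Let $\kappa_t=\Delta_t(p)^2+\Delta_t(\phi)^2$. Since $Z_t-Z=\Delta_t(p)$, we have $\one_{\{Z_t<Z/2\}}\le C\kappa_t$. On $\{Z_t\ge Z/2\}$ the Poisson equation gives
\[
e_t=[\nu_{F_t}f-\pi f-\Delta_t(\phi)]+[E\{u_t(X_{t+1})|\F_t\}-P_{F_t}u_t(X_t)]+E\{(u_{t+1}-u_t)(X_{t+1})|\F_t\}.
\]
The first term equals $(Z/Z_t-1)\Delta_t(\phi)$, which is at most $C\kappa_t$ in absolute value. A step of the sampler differs from a step of $P_{F_t}$ only in its two likelihood values: it uses $\hat h_{t+1}(\theta_t)$ and $\hat h_{t+1}(\zeta_{t+1})$ in place of $\hat h_t(\theta_t)$ and $F_t(\zeta_{t+1},Y_{t+1})$. Lemma~\ref{lem:poi} and the bound on $\alpha$ in its proof therefore give
\begin{equation}
\label{eq:e}
|e_t|\le C\,E(\kappa_t+\kappa_{t+1}+\lambda_t|\F_t),
\end{equation}
where
\begin{align*}
\lambda_t={}&\ell(\hat h_{t+1}(\theta_t),\hat h_t(\theta_t))+\ell(\hat h_{t+1}(\zeta_{t+1}),F_t(\zeta_{t+1},Y_{t+1}))\one_{\{\zeta_{t+1}\in\Theta\}}\\
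&+\int E_z\,\ell(F_{t+1}(z,Y),F_t(z,Y))\,dz .
\end{align*}

Each term of $\lambda_t$ compares an average of $K_t$ labels with its value after two changes. The first is the insertion of the new pair; with one stream this change is absent from the middle term, where $F_t$ already includes that pair. On the event of Lemma~\ref{lem:lin}(c), the insertion matters only if $\tilde\zeta_{t+1}$ falls within $r_t$ of the evaluation point. This has conditional probability at most $Cr_t^d$, and the average then moves by at most $1/K_t$. The second change replaces $K_t$ by $K_{t+1}$, and moves the average by at most $1-K_t/K_{t+1}$.

Always $\ell\le1$. If $K_t\ge t^{1/4}$ and $t$ is large, then $\hat h_t$ and $F_t$ are at least $h_0/4$ on the same event. So on that event $E(\lambda_t|\F_t)\le C\eta_t$, where
\[
\eta_t=\begin{cases}t^{-3/4}+\one_{\{K_{t+1}>K_t\}}&\text{if }K_t<t^{1/4},\\ t^{-1}+1-K_t/K_{t+1}&\text{if }K_t\ge t^{1/4}.\end{cases}
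\]
There are at most $M^{1/4}$ increases of the first kind up to time $M$, and $\sum_{t\le M}(1-K_t/K_{t+1})\le\log K_{M+1}$. Thus $\sum_{t\le M}\eta_t\le CM^{1/4}$.

By Lemma~\ref{lem:lin}(a) and boundedness of $\Delta_t$, we have $\|\kappa_t\|_2\le C(t^{-1/2}+\rho_t^s)$ and $\|\kappa_t\|_1\le C(t^{-1}+\rho_t^{2s})$. Since $\rho_t\to0$, \eqref{eq:e} yields
\begin{equation}
\label{eq:sum}
\Big\|\sum_{t\le M}e_t\Big\|_2\le C\{\sqrt M+M\bar\rho_M(s)\},\qquad\Big\|\sum_{t\le M}e_t\Big\|_1=o\{\sqrt M+M\bar\rho_M(s)\}.
\end{equation}
Now sum \eqref{eq:dec} over $t\le M$. The martingale has $L^2$ norm $O(\sqrt M)$ and the telescoping sum is bounded. Lemma~\ref{lem:lin}(a) and \eqref{eq:sum} bound the other two terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We may take $|f|\le1$. Let $u_h$ be given by Lemma~\ref{lem:poi} for $F(z,y)=h(z)$, and put $u(\theta)=u_h(\theta,h(\theta))$. Then $u-Pu=f-\pi f$, so $\sigma^2=\pi w_1$ with $w_1=Pu^2-(Pu)^2$.

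Let $\theta_n^\circ$ be the state that the exact acceptance rule produces from $(\theta_{n-1},\zeta_n,U_n)$. The variables $m_n^\circ=u(\theta_n^\circ)-Pu(\theta_{n-1})$ are martingale differences. By \eqref{eq:cur} and $h\ge h_0$, we have $\Pr(\theta_n\ne\theta_n^\circ)\to0$ and $\ell(\hat h_n(\theta_n),h(\theta_n))\to0$ in probability. By Lemmas~\ref{lem:weak}(a) and~\ref{lem:poi}, $\|u_n-u_h\|_\infty\to0$ in probability. Hence $u_n(X_n)-u(\theta_n^\circ)\to0$ in $L^2$, and so $\|m_n-m_n^\circ\|_2\to0$. By orthogonality, $\sum_{n\le M}(m_n-m_n^\circ)=o_P(\sqrt M)$.

Put $a_n=\sum_{t=n}^Mt^{-1}$. Summing \eqref{eq:dec}, and using \eqref{eq:sum} and Lemma~\ref{lem:lin}(b), gives both expansions with
\[
\Xi_M=M^{-1/2}\sum_{n=1}^M(m_n^\circ+a_n\xi_n).
\]
This is a martingale array whose increments are $O(M^{-1/2}\log M)$. Given $\F_{n-1}$ and $(\zeta_n,\tilde\zeta_n,U_n)$, the variable $m_n^\circ$ is known and $\xi_n$ is centred, so the two are conditionally uncorrelated. The conditional variances therefore add up to
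\[
\frac1M\sum_{n=1}^M\{w_1(\theta_{n-1})+a_n^2w_2(\theta_{n-1})\},\qquad w_2(\theta)=\int q(z|\theta)\frac{\phi(z)^2}{g(z)^2}\Var_z(Y)\,dz .
\]
Note that $\pi w_2=\tau^2$. The first part converges to $\sigma^2$ by Theorem~\ref{thm:erg}. For the second, observe that $\sum_na_n=M$ and $\sum_na_n^2=2M-a_1$. The partial sums $G_n=\sum_{j\le n}\{w_2(\theta_{j-1})-\tau^2\}$ satisfy $\|G_n\|_1=o(n)$, again by Theorem~\ref{thm:erg}. Summation by parts, with $a_{M+1}=0$ and $a_n\le1+\log M$, gives
\[
\Big\|\sum_na_n^2\{w_2(\theta_{n-1})-\tau^2\}\Big\|_1\le\sum_n(a_n^2-a_{n+1}^2)\|G_n\|_1\le2\sum_na_n\frac{\|G_n\|_1}n=o(M).
\]
So the conditional variances converge in probability to $\sigma^2+2\tau^2$. The martingale central limit theorem \citep[Corollary 3.1]{hh} completes the proof.
\end{proof}

\section{Conclusion}

AABC converges to the ABC posterior when it recycles its own state-dependent proposals, and its likelihood estimate need not be consistent. In the smooth setting, every diverging sequence $K_t=o(t)$ leads to the same limiting variance, while the bias grows with $K_t$. This favours slow growth: $K_t\sim\log t$ gives a centred central limit theorem up to dimension three, whereas $K_t\sim\sqrt t$ does so in general only in dimension one. Error estimates should also account for the term $2\tau^2$. These conclusions are asymptotic, and we have not examined finite-sample performance.

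Three questions are not settled here. Assumption (C1) excludes pure random walks on unbounded spaces. The rates and expansions are proved only for ABC with uniform weights on compact convex domains. For bounded $K_t$ we have a rate but no limit law.

\begin{thebibliography}{99}
\bibitem[Andrieu and Moulines(2006)]{am} Andrieu, C. and Moulines, \'E. (2006). On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} 16, 1462--1505.
\bibitem[Andrieu and Roberts(2009)]{ar} Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.
\bibitem[Atchad\'e(2010)]{atchade} Atchad\'e, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. \emph{Ann. Appl. Probab.} 20, 841--868.
\bibitem[Bhattacharjee et al.(2025)]{bhatta} Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. \emph{Advances in Neural Information Processing Systems} 38.
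\bibitem[Conrad et al.(2016)]{conrad} Conrad, P. R., Marzouk, Y. M., Pillai, N. S. and Smith, A. (2016). Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. \emph{J. Amer. Statist. Assoc.} 111, 1591--1607.
\bibitem[Craiu and Levi(2023)]{craiu} Craiu, R. V. and Levi, E. (2023). Approximate methods for Bayesian computation. \emph{Annu. Rev. Stat. Appl.} 10, 379--399.
\bibitem[Davis et al.(2022)]{davis} Davis, A. D., Marzouk, Y., Smith, A. and Pillai, N. (2022). Rate-optimal refinement strategies for local approximation MCMC. \emph{Stat. Comput.} 32. arXiv:2006.00032.
\bibitem[Deligiannidis and Lee(2018)]{dl} Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.} 28, 2309--2334. Numbering as in arXiv:1606.08373.
\bibitem[Fort et al.(2014)]{fort} Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2014). A central limit theorem for adaptive and interacting Markov chains. \emph{Bernoulli} 20, 457--485.
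\bibitem[Hall and Heyde(1980)]{hh} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Last and Penrose(2017)]{lp} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Levi and Craiu(2022)]{levi} Levi, E. and Craiu, R. V. (2022). Finding our way in the dark: approximate MCMC for approximate Bayesian methods. \emph{Bayesian Anal.} 17, 193--221. Preprint arXiv:1905.06680 (2019).
\bibitem[Mack(1981)]{mack} Mack, Y. P. (1981). Local properties of $k$-NN regression estimates. \emph{SIAM J. Algebraic Discrete Methods} 2, 311--323.
\bibitem[Marjoram et al.(2003)]{marjoram} Marjoram, P., Molitor, J., Plagnol, V. and Tavar\'e, S. (2003). Markov chain Monte Carlo without likelihoods. \emph{Proc. Natl. Acad. Sci. USA} 100, 15324--15328.
\bibitem[Popov and Teixeira(2015)]{popov} Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.} 17, 2545--2593.
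\bibitem[Price et al.(2018)]{price} Price, L. F., Drovandi, C. C., Lee, A. and Nott, D. J. (2018). Bayesian synthetic likelihood. \emph{J. Comput. Graph. Statist.} 27, 1--11.
\bibitem[Sherlock et al.(2017)]{sherlock} Sherlock, C., Golightly, A. and Henderson, D. A. (2017). Adaptive, delayed-acceptance MCMC for targets with expensive likelihoods. \emph{J. Comput. Graph. Statist.} 26, 434--444.
\bibitem[van der Vaart and Wellner(1996)]{vdv} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wood(2010)]{wood} Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. \emph{Nature} 466, 1102--1104.
\end{thebibliography}

\end{document}
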